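# Optimal Gradient Variance for Metric Learning using the Dyadic Multibatch Method

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how accurately the gradient of a pairwise loss can be estimated when each training step may pass only $k$ images through the network. The Multibatch estimator of Tadmor et al. has variance of order $\sigma_1^2/k+\sigma_2^2/k^2$, where $\sigma_1$ measures the noise due to single images and $\sigma_2$ the noise due to their interactions. We introduce Dyadic Multibatch, which combines second differences of the gradients at all time scales. After a warm-up of at most one epoch on $m$ images, it uses $k$ passes per step, and its variance averaged over the run is of order at most
$$
\min\Big\{\frac{\sigma_1\delta_1}{k},\frac{m\delta_1^2}{k^2}\Big\}+\frac{\delta_2^2}{k^2}\log^2\Big(2+\min\Big\{\frac{\sigma_2}{\delta_2},\frac mk\Big\}\Big).
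$$
Here $\delta_q\le2\sigma_q$ is the change of the corresponding noise per step. The bound needs no smoothness, and its order is never worse than that of Multibatch. We prove a matching lower bound, including the squared logarithm, for all adaptive estimators. For smooth losses in the regime $\sigma_1=0$ for which Multibatch was designed, the cost of finding an $\epsilon$-stationary point drops from $O(\epsilon^{-3})$ to $O(\epsilon^{-2}\log(1/\epsilon))$ passes. On large training sets this is also optimal.

## 1 Introduction

A metric embedding is commonly trained by minimizing a loss averaged over pairs of images. The expensive operation is passing an image through the network, so $k$ passes buy about $k^2$ pairs. Tadmor, Wexler, Rosenwein, Shalev-Shwartz and Amnon Shashua [17] based their Multibatch estimator on this observation. Their main theorem bounds its variance by a term of order $1/k^2$ plus a term of order $1/k$. The second term vanishes when every image has the same average gradient against its partners.

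Other gradient estimators differ from Multibatch in two respects. The first is how pairs are sampled. Multibatch is a U-statistic, whose variance is classical [2, 9]. Sampling pairs directly is better when pairs are the unit of cost [4, 14], particularly when side information is available [5]. The second is how earlier steps are reused. SVRG [10] keeps a reference point, SARAH, SPIDER and PAGE [13, 6, 11] accumulate gradient differences, and SNVRG [19] nests several reference points. These methods are tuned for batches whose variance is inversely proportional to their size. Inverse-square variance also occurs in quantum optimization, where SPIDER-type methods were used to reach the rates $\epsilon^{-5/2}$ and $\epsilon^{-7/3}$ [15, 12].

Our aim is to find the smallest variance attainable with $k$ passes per step. Section 3 determines it up to an absolute constant. In the regime of [17], SPIDER applied to Multibatch gives a bound that is polynomial in the ratio of the noise to its change per step. We replace the polynomial by a squared logarithm and prove that it is necessary. Section 4 gives the resulting complexity of training, again with a lower bound.

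Telescoping across scales is the idea of multilevel Monte Carlo [8, 7], and nested reference points come from [19]. What we add is a causal second-difference scheme that serves both kinds of noise within a fixed budget per step, together with lower bounds showing that different time scales need batches of different sizes.

## 2 Learning from Pairs

Given $m\ge4$ images, let $\ell_e(z)$ be the loss of the unordered pair $e$ at the parameter vector $z\in\mathbb R^p$. The objective is $L(z)=\mathbb E_e\,\ell_e(z)$. The hinge loss of [17] is an example, with any fixed convention for gradients at its kinks.

A *pass* processes one image at one parameter vector. The gradient $\nabla\ell_e(z)$ is available once both images of $e$ have been passed at $z$. As in [17], only passes are charged. Logarithms are in base 2, $|\cdot|$ is the Euclidean norm, and $\lesssim$ hides absolute constants.

For an array of vectors $A=(A_e)$, let $\mu(A)=\mathbb E_eA_e$ and $\langle A,B\rangle=\mathbb E_e\,A_e\cdot B_e$. Put
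$$
\bar A_i=\mathbb E_{i'\ne i}A_{ii'}-\mu(A),\qquad u_i=\tfrac{m-1}{m-2}\bar A_i,
$$
$$
(\Pi_1A)_{ii'}=u_i+u_{i'},\qquad \Pi_2A=A-\mu(A)-\Pi_1A .
$$
The $u_i$ sum to zero, and so does every row of $\Pi_2A$. Hence the three parts of $A$ are orthogonal. This is the Hoeffding decomposition. We write $\|A\|_q^2=\langle\Pi_qA,\Pi_qA\rangle$ for $q=1,2$.

Let $U_S(A)$ be the average of $A_e$ over the pairs inside $S\subseteq[m]$, and let $G(z)=(\nabla\ell_e(z))_e$. Multibatch returns $U_S(G(z))$ for a uniform set $S$ of size $k$. The following formula is known (see [2]), and we prove it for completeness.

**Claim 1.** *If $S$ is uniform of size $b\in[2,m]$, then $\mathbb E\,U_S(A)=\mu(A)$ and*
$$
\mathbb E|U_S(A)-\mu(A)|^2=\frac{2(m-b)}{b(m-2)}\|A\|_1^2+\frac{2(m-b)(m-b-1)}{b(b-1)(m-2)(m-3)}\|A\|_2^2 .
$$
*In particular, the variance is zero if $b=m$, and is always at most $4\sum_{q=1}^2\|A\|_q^2/b^q$.*

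**Proof.** Unbiasedness follows by symmetry. The vector $U_S(\Pi_1A)$ is twice the mean of the $u_i$ over $S$, so its variance is $\frac{4(m-b)}{b(m-1)}\mathbb E_i|u_i|^2$. Since $\|A\|_1^2=\frac{2(m-2)}{m-1}\mathbb E_i|u_i|^2$, this is the first term.

Let $B=\Pi_2A$ and fix $e$. The entries of $B$ on pairs that share one image with $e$ sum to $-2B_e$. Those on pairs disjoint from $e$ sum to $B_e$. Let $p_r$ be the probability that $r$ given images lie in $S$. For every array $A'$,
$$
\mathbb E\,U_S(A')\cdot U_S(B)=\binom b2^{-2}\binom m2(p_2-2p_3+p_4)\langle A',B\rangle .
$$
Taking $A'=\Pi_1A$ shows that the cross term vanishes. Taking $A'=B$ gives the second term, because $p_2-2p_3+p_4=p_2\frac{(m-b)(m-b-1)}{(m-2)(m-3)}$. ∎

Thus the theorem of [17] is a bound of order $\|G(z)\|_1^2/k+\|G(z)\|_2^2/k^2$, and its condition for the rate $1/k^2$ is that $\|G(z)\|_1$ be negligible. (The coefficient $1/(k^2-k)$ printed there should be doubled, since the two orderings of a pair have the same loss.)

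## 3 The Dyadic Multibatch Estimator

Training needs gradients along a *run* $z_0,\dots,z_{T-1}$. The point $z_0$ is fixed, and $z_t$ may depend on everything sampled before step $t$. Write $G_t=G(z_t)$, with $G_t=G_0$ for $t<0$.

**Definition 1 (noise, drift and variance).** A run has noise $(\sigma_1,\sigma_2)$ and drift $(\delta_1,\delta_2)$ if, for $q=1,2$,
$$
\max_t\mathbb E\|G_t\|_q^2\le\sigma_q^2,\qquad \frac1T\sum_{t=1}^{T-1}\mathbb E\|G_t-G_{t-1}\|_q^2\le\delta_q^2 .
$$
The variance of estimates $\hat\nabla_t$ along the run is $\bar\nu^2=\frac1T\sum_{t=0}^{T-1}\mathbb E|\hat\nabla_t-\nabla L(z_t)|^2$.

The choice $\delta_q=2\sigma_q$ is always valid, so we take $\delta_q\le2\sigma_q$. With the conventions $0/0=1$ and $\sigma/0=\infty$ for $\sigma>0$, define
$$
H_q=\min\Big\{\frac{2\sigma_q}{\delta_q},\frac mk\Big\},\qquad H=\max\{H_1,H_2\},\qquad R=\frac{\delta_1^2H_1}{k}+\frac{\delta_2^2\log^2(2H_2)}{k^2}.
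$$

The estimator has levels $j=0,\dots,J$, where $J_q=\lceil\log(80H_q)\rceil$ and $J=\max\{J_1,J_2\}$. Level $j$ uses batches of size
$$
b_j=\min\Big\{m,\ 1+\Big\lceil\frac{k2^jw_j}{80}\Big\rceil\Big\},\qquad w_j=2^{-|j-J_1|/2}+2^{-|j-J_2|/2}+\frac{1[j<J_2]}{J_2}.
$$
For $s\in2^j\mathbb Z$, let
$$
D_j(s)=G_s-2G_{s-2^j}+G_{s-2^{j+1}}\quad(j<J),\qquad D_J(s)=G_s .
$$
At each positive multiple $s$ of $2^j$, once $z_s$ is known, we draw a fresh uniform set $S$ of size $b_j$. We compute $\hat D_j(s)=U_S(D_j(s))$ during the steps $s,\dots,s+2^j-1$, and call this computation a *job*. For $s\le0$ and $j<J$ we set $\hat D_j(s)=0$, which is exact. For $s\le0$, all the $\hat D_J(s)$ equal one warm-up job $U_S(G_0)$ with $|S|=b_J$.

At step $t$, the latest job that is due at level $j$ has index $a_j=2^j(\lfloor(t+1)/2^j\rfloor-1)$. Let $x_j=(t-a_j)/2^j\in[0,2)$. The Dyadic Multibatch estimate is
$$
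\hat\nabla_t=\sum_{j=0}^J\sum_{n=0}^2c_{j,n}\,\hat D_j(a_j-n2^j),\tag{1}
$$
where
$$
(c_{j,0},c_{j,1},c_{j,2})=\begin{cases}
\big(1+x_j,\ \tfrac{1+x_j}2,\ 0\big)&j<J,\ a_{j+1}=a_j-2^j,\\[2pt]
\big(1+x_j,\ 2+x_j,\ \tfrac{2+x_j}2\big)&j<J,\ a_{j+1}=a_j-2^{j+1},\\[2pt]
(1+x_j,\ -x_j,\ 0)&j=J.
\end{cases}
$$
The first two cases correspond to $\lfloor(t+1)/2^j\rfloor$ being even and odd. In words, the top level extrapolates the gradient linearly from a coarse time grid, and each lower level corrects it using a grid twice as fine.

**Theorem 1.** *Let $24\le k\le m$. After a warm-up of at most $\min\{m,5kH\}$ passes, Dyadic Multibatch makes at most $k$ passes in every step. On every run with noise $\sigma$ and drift $\delta$:*

- *$\mathbb E[\hat\nabla_t-\nabla L(z_t)]=0$ for every $t$.*
- *$\bar\nu^2\lesssim R$.*
- *If $\mathbb E\|G_t-G_{t-1}\|_q^2\le\delta_q^2$ for all $t$ and $q$, the same bound holds at each individual step, with $\log^3$ in place of $\log^2$.*

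The bound on $\bar\nu^2$ cannot be improved. For $T\ge H$ our estimator makes at most $6kT$ passes in total, so we give its competitors the same budget.

**Theorem 2.** *Let $1\le k\le m/192$, $T\ge H$ and $p\ge\log m$, and fix distinct points $z_0,\dots,z_{T-1}$. Consider any randomized, possibly biased estimator that makes at most $6kT$ passes at these points, adaptively and in any order, and then outputs all $T$ estimates. There are smooth pair losses for which the run has noise $\sigma$ and drift $\delta$, and $\bar\nu^2\gtrsim R$.*

The proofs are in Appendices A and B. To compare with [17], note that
$$
R\le\frac{2\sigma_1\delta_1}{k}+\frac{16\sigma_2^2}{k^2}\le\frac{4\sigma_1^2}{k}+\frac{16\sigma_2^2}{k^2}.
$$
The Multibatch rate is the extreme case $\delta_q=2\sigma_q$, in which consecutive steps may be unrelated. Theorem 2 with $T=1$ shows that this rate is optimal at a single point, so any improvement must use the run. When $\delta_1\le\sigma_1/k$, we obtain $O(1/k^2)$ without requiring $\sigma_1$ to be small. For Lipschitz gradients, this can be enforced by limiting the step length.

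A stronger baseline is SPIDER with all its batch averages replaced by Multibatch. If it restarts every $h$ steps with a batch of size $\min\{m,kh\}$, Claim 1 bounds its variance by a constant times
$$
h\Big(\frac{\delta_1^2}{k}+\frac{\delta_2^2}{k^2}\Big)+1[kh<m]\Big(\frac{\sigma_1^2}{kh}+\frac{\sigma_2^2}{k^2h^2}\Big).\tag{2}
$$
For $\sigma_2=0$, the best $h$ gives the first term of $R$, so that term is the familiar SPIDER rate. For $\sigma_1=0$, it gives $\delta_2^2k^{-2}\min\{(\sigma_2/\delta_2)^{2/3},m/k\}$. Theorem 1 reduces the last factor to $\log^2(2H_2)$.

The scope of these results is as follows. For a fixed sequence of points, (1) is unbiased in the sense of [17]. On an adaptive run its error has mean zero but, as with SPIDER, not conditionally on the past. The estimator takes $H_1,H_2$ as inputs, and evaluates $O(k^2H)$ pairs per step on average, which the cost model does not charge. Our lower bounds concern general pair losses accessed through their gradients, rather than a particular network.

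## 4 Consequences for Training

In this section only, we assume smoothness. Suppose that $L(z_0)-\inf L\le\Delta$, that $\nabla L$ is $\beta$-Lipschitz, and that for all $z,z'$ and $q=1,2$,
$$
\|G(z)\|_q\le\sigma_q,\qquad\|G(z)-G(z')\|_q\le\beta_q|z-z'| .
$$
We seek $\hat z$ with $\mathbb E|\nabla L(\hat z)|\le\epsilon$, where $\epsilon^2\le\beta\Delta$. Let $M=\min\{m,\sigma_1^2/\epsilon^2\}$ and $\Lambda=\log(2+\min\{m,\sigma_2/\epsilon\})$.

**Theorem 3.**

- *Normalized gradient descent with Dyadic Multibatch finds such a point with a number of passes*
$$
\lesssim M+\min\Big\{m,\frac{\sigma_2\Lambda}{\epsilon}\Big\}+\frac{\Delta}{\epsilon^2}\big(\beta+\beta_1\sqrt M+\beta_2\Lambda\big).
$$
- *Let $\sigma_1=\beta_1=0$ and $\beta_2=\beta$. Suppose that $\Gamma=\min\{m,\sigma_2/\epsilon,\beta\Delta/\epsilon^2\}$ exceeds a suitable absolute constant. In sufficiently high dimension, every randomized algorithm needs $\gtrsim\beta\Delta\epsilon^{-2}\log\Gamma$ passes in the worst case.*

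The proof is in Appendix C. In the setting of the second item, the two bounds match whenever $\epsilon\le\beta\Delta/\sigma_2$. Table 1 compares the rates.

| Method | Variance | Passes to reach accuracy $\epsilon$ |
|---|---|---|
| Independent pairs | $\sigma_2^2/k$ | $\epsilon^{-4}$ |
| Multibatch [17] | $\sigma_2^2/k^2$ | $\epsilon^{-3}$ |
| SPIDER with Multibatch, by (2) | $\delta_2^2H_2^{2/3}/k^2$ | $\epsilon^{-7/3}$ |
| **Dyadic Multibatch (optimal)** | $\delta_2^2\log^2(2H_2)/k^2$ | $\epsilon^{-2}\log(1/\epsilon)$ |

*Table 1: Orders of the bounds for $\sigma_1=0$ and large $m$. The last column uses $O(\epsilon^{-2})$ steps of length $O(\epsilon)$, with $k$ chosen to make the variance $O(\epsilon^2)$.*

## 5 Summary

We have determined the minimax variance of gradient estimation for pairwise losses with $k$ passes per step. Multibatch is optimal when consecutive steps are unrelated, and Dyadic Multibatch is optimal at every drift. For smooth losses with only interaction noise, training costs a logarithmic factor more passes than exact gradient descent needs iterations, and this factor is unavoidable. The results are theoretical, and we have not tested the method on face recognition.

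## A Appendix: Proof of Theorem 1

**Budget.** We have $\sum_jw_j\le13$, and a level-$j$ job costs at most $3b_j$ passes. Since $k\ge24$,
$$
\sum_j\frac{3b_j}{2^j}\le12+\frac{39k}{80}\le k .
$$
Any two job windows are nested or disjoint. Schedule the levels in increasing order. Inside a level-$j$ window, the levels up to $j$ need at most $k2^j$ passes, so the level-$j$ job fits in the remaining capacity. Since $w_J\le2$ and $2^J\le160H$, the warm-up costs $b_J\le\min\{m,2+4kH\}$ passes.

**Mean.** Fix $t$ and let $P_j=(1+x_j)G_{a_j}-x_jG_{a_j-2^j}$. Then $P_0=G_t$. For $j<J$, abbreviate $x=x_j$, $g_n=G_{a_j-n2^j}$ and $d_n=g_n-2g_{n+1}+g_{n+2}$. There are two cases.

- If $a_{j+1}=a_j-2^j$, then $P_{j+1}=g_1+\frac{1+x}2(g_1-g_3)$. Hence $P_j-P_{j+1}=(1+x)(d_0+\frac12d_1)$.
- If $a_{j+1}=a_j-2^{j+1}$, then $P_{j+1}=g_2+\frac{2+x}2(g_2-g_4)$. Hence $P_j-P_{j+1}=(1+x)d_0+(2+x)(d_1+\frac12d_2)$.

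Telescoping gives $G_t=\sum_{j,n}c_{j,n}D_j(a_j-n2^j)$. So $\hat\nabla_t-\nabla L(z_t)$ is a linear combination of the job errors
$$
\xi_j(s)=\hat D_j(s)-\mu(D_j(s)).
$$
The coefficients are deterministic and at most 4 in absolute value. If the warm-up job occurs twice, we merge its two coefficients, which sum to 1.

Order the jobs by the time at which their batches are drawn, breaking ties by level. The array $D_j(s)$ is determined before its batch is drawn. By Claim 1, the job errors are martingale differences. This proves the first item, and shows that distinct job errors are orthogonal.

**Variance.** By orthogonality and Claim 1,
$$
\mathbb E|\hat\nabla_t-\nabla L(z_t)|^2\lesssim\sum_{q=1}^2\ \sum_{j:\,b_j<m}\ \sum_{n=0}^2\frac{\mathbb E\|D_j(a_j-n2^j)\|_q^2}{b_j^q}.\tag{3}
$$
Every level in this sum has $b_j\ge k2^jw_j/80$. Fix $q$ and split the levels at $J_q$.

For $j\ge J_q$ we have $b_j\ge kH_q2^{(j-J_q)/2}$. If $H_q=m/k$, no such level appears in (3). Otherwise $\sigma_q=H_q\delta_q/2$. Each numerator is at most $16\sigma_q^2$, so at every step these levels contribute
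$$
\lesssim\frac{\sigma_q^2}{(kH_q)^q}\le\frac{\delta_q^2H_q^{2-q}}{k^q}\le R .
$$

For $j<J_q$, put $\lambda_j=4^j/(k2^jw_j)^q$. The choice of $w_j$ gives
$$
\lambda_j\le\frac{2^{(j+J_1)/2}}{k}\quad(q=1),\qquad\lambda_j\le\frac{J_2^2}{k^2}\quad(q=2).\tag{4}
$$
A level-$j$ job appears in (3) for at most $3\cdot2^j$ values of $t$. These levels therefore contribute to $\bar\nu^2$ at most a constant times
$$
\frac1T\,\mathbb E\sum_{j<J_q}\lambda_j\,2^{-j}\sum_{s\in2^j\mathbb Z,\ s<T}\|D_j(s)\|_q^2\ \le\ 32\,\delta_q^2\max_{j<J_q}\lambda_j\ \lesssim\ R .
$$
The first inequality is Lemma 1 below, applied to each realization of $\Pi_qG_t$, extended as a constant after time $T-1$. This proves the second item.

Under the hypothesis of the third item, Minkowski's inequality gives $\mathbb E\|D_j(s)\|_q^2\le4^{j+1}\delta_q^2$ for $j<J$. The levels $j<J_q$ then contribute $\lesssim\delta_q^2\sum_{j<J_q}\lambda_j$ to (3). By (4), this is $\lesssim\delta_1^2H_1/k$ for $q=1$, and at most $\delta_2^2J_2^3/k^2$ for $q=2$. ∎

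The lemma is a discrete form of the classical square-function bound for second differences (cf. [16]).

**Lemma 1.** *Let $(g_t)_{t\in\mathbb Z}$ be a sequence in a Euclidean space with finitely many nonzero increments. Let $d_j(s)=g_s-2g_{s-2^j}+g_{s-2^{j+1}}$ and $E_j=2^{-j}\sum_{s\in2^j\mathbb Z}|d_j(s)|^2$. Then*
$$
\sum_{j\ge0}E_j\le32\sum_t|g_t-g_{t-1}|^2 .
$$

**Proof.** Let $E_j'$ be the part of $E_j$ with $s\in2^{j+1}\mathbb Z$. For such $s$, the vectors $2^{-(j+1)/2}d_j(s)$ are the coefficients of the increment sequence in the orthonormal Haar system. Bessel's inequality gives $\sum_jE_j'\le2\sum_t|g_t-g_{t-1}|^2$.

For the same $s$, with $h=2^j$, we have $2d_j(s-h)=d_{j+1}(s)-d_j(s)-d_j(s-2h)$. Using $|u-v|^2\le\frac32|u|^2+3|v|^2$,
$$
|d_j(s-h)|^2\le\tfrac38|d_{j+1}(s)|^2+\tfrac32|d_j(s)|^2+\tfrac32|d_j(s-2h)|^2 .
$$
Summing over $s$ gives $E_j-E_j'\le\frac34E_{j+1}+3E_j'$. For a fixed sequence $E_j=O(2^{-j})$, so $\sum_jE_j$ is finite. Summing over $j$ and rearranging gives $\sum_jE_j\le16\sum_jE_j'$. ∎

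## B Appendix: Proof of Theorem 2

It suffices to bound $\bar\nu^2$ below by each term of $R$ separately. Fix $q$ with $\delta_q>0$. Following Assouad's method [18], we construct a random instance with many hidden signs. Symbols defined here are local to this appendix.

**Construction.** Let $T'$ be the largest power of two not exceeding $T$, and let $K=12k$. The estimator makes at most $KT'$ passes. Let $h$ be the largest power of two not exceeding $\min\{2\sigma_q/\delta_q,\ m/(16K)\}$. Then $H_q/384\le h\le T'$.

For $q=1$ use the single level $j=\log h$. For $q=2$ use the levels $j=0,\dots,\log h$. Let $J$ be the number of levels. Level $j$ partitions $\{0,\dots,T'-1\}$ into consecutive blocks of length $2^j$. On a block $I$ define the tent
$$
\phi_I(t)=1+\min\{t-\min I,\ \max I-t\}.
$$
It is at most $|I|$, equals 1 at both ends, and satisfies $\sum_{t\in I}\phi_I(t)^2\ge|I|^3/12$. Set
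$$
a=\frac{\delta_q}{20\sqrt J},\qquad N_I=\begin{cases}4K|I|&q=1,\\(16K|I|/J)^2&q=2,\end{cases}\qquad\alpha_I=\frac a{10\sqrt{N_I}} .
$$

Independently for each block, draw a uniform sign $s_I$ and a Gaussian vector $W_I$.

- For $q=1$, $W_I$ is a standard Gaussian vector indexed by images, projected to have sum zero.
- For $q=2$, $W_I$ is a standard Gaussian array indexed by pairs, projected by $\Pi_2$.

Replace $W_I$ by zero if the mean square of its entries exceeds 100. By Markov's inequality, this truncation has probability at most $0.01$. Put $X_I=s_I\alpha_I\mathbf 1+aW_I$. Let $A_I=X_I$ if $q=2$, and $(A_I)_{ii'}=(X_I(i)+X_I(i'))/2$ if $q=1$. In both cases
$$
\mu(A_I)=s_I\alpha_I,\qquad\|A_I\|_q\le10a,\qquad\|A_I\|_{3-q}=0 .
$$

Give each level its own coordinate of $\mathbb R^p$. In that coordinate, let $G_t=\phi_I(t)A_I$, where $I$ is the block of that level containing $t$. All other coordinates are zero, and $G_t=0$ for $t\ge T'$. Every realization satisfies
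$$
\|G_t\|_q\le10ah\sqrt J\le\sigma_q,\qquad\|G_t-G_{t-1}\|_q\le20a\sqrt J=\delta_q .
$$
Since the $z_t$ are distinct, bump functions give smooth losses with these gradients. For $q=1$ we help the estimator by revealing $X_I(i)$ whenever image $i$ is passed at some $z_t$ with $t\in I$.

**Many blocks are lightly sampled.** Let $n_t$ be the total number of passes at $z_t$. Call $I$ *light* if $\sum_{t\in I}n_t\le m/4$ and $\sum_{t\in I}n_t^q\le N_I$.

The blocks violating the first condition have total length at most $Jh\cdot4KT'/m\le JT'/4$. Those violating the second also have total length at most $JT'/4$. This is immediate for $q=1$, and follows for $q=2$ from Lemma 2 below with $\tau=16K/J$. Thus, in every execution,
$$
\sum_{I\text{ light}}|I|\ge JT'/2.\tag{5}
$$

**A light block hides its sign.** Let $\Sigma$ be the covariance of $W_I$ before truncation. Let $F$ be a set of entries involving at most $m/4$ images. We claim that the principal submatrix $\Sigma_F$ has all eigenvalues at least $1/2$.

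For $q=1$ this follows from $\Sigma=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$. For $q=2$, let $B$ be the image–pair incidence matrix. Then $\Sigma=\mathrm{Id}-B^\top(BB^\top)^{-1}B$ and $BB^\top=(m-2)\mathrm{Id}+\mathbf 1\mathbf 1^\top$. For $v$ supported on $F$, Cauchy–Schwarz gives $|Bv|^2\le2(m/4-1)|v|^2$. Hence $v^\top\Sigma v\ge|v|^2/2$.

Fix $I$, and condition on the other blocks and on the estimator's random seed. Stop the estimator just before any pass that would make $I$ non-light. Let $Q_\pm$ be the laws of the stopped transcript given $s_I=\pm1$.

First ignore the truncation, and reveal new entries of $X_I$ one at a time. The Kullback–Leibler divergence between the two conditional laws of the next entry depends only on the indices chosen so far, including the new one. Along any list $F$ of indices, these divergences sum to the divergence between the two Gaussian marginals on $F$. For every list that can occur, this is
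$$
\frac{2\alpha_I^2}{a^2}\mathbf 1^\top\Sigma_F^{-1}\mathbf 1\le\frac{4\alpha_I^2N_I}{a^2}=\frac1{25}.
$$
The chain rule and Pinsker's inequality bound the total variation by $1/\sqrt{50}$. Restoring the truncation adds at most $0.02$, so $\mathrm{TV}(Q_+,Q_-)\le1/4$.

The block is light exactly when the estimator is never stopped. Hence any guess $\hat s_I$ computed by the estimator satisfies $\Pr[\text{light},\hat s_I=s_I]\le\Pr[\text{light},\hat s_I\ne s_I]+1/4$. It follows that
$$
\Pr[\hat s_I\ne s_I]\ge\tfrac12\big(\Pr[I\text{ light}]-\tfrac14\big).
$$
Together with (5) and $\sum_I|I|=JT'$, this gives $\sum_I|I|\Pr[\hat s_I\ne s_I]\ge JT'/8$.

**From signs to variance.** Let $\hat s_I$ be the sign of $\sum_{t\in I}\phi_I(t)\hat\nabla_t$ in the coordinate of $I$, with ties broken arbitrarily. If this guess is wrong, the squared error on that block and coordinate is at least $\alpha_I^2|I|^3/12$. The number $\alpha_I^2|I|^2$ is the same for all blocks. Averaged over the instance, therefore,
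$$
\bar\nu^2\gtrsim J\alpha_I^2|I|^2\gtrsim\begin{cases}\delta_1^2h/k&q=1,\\\delta_2^2J^2/k^2&q=2.\end{cases}
$$
For $q=1$ we have $h\ge H_1/384$, and for $q=2$ we have $J=\log(2h)\ge\log(2H_2)/10$. Some fixed instance has variance at least the average, which proves the theorem. ∎

**Lemma 2.** *Let $\tau>0$, and let the numbers $n_t\ge0$ have sum at most $Q$. For each $j\ge0$, let $\mathcal P_j$ be a family of disjoint sets of indices. Then*
$$
\sum_j2^j\,\#\Big\{I\in\mathcal P_j:\sum_{t\in I}n_t^2>\tau^24^j\Big\}\le\frac{4Q}\tau .
$$

**Proof.** Put $y_t=n_t/\tau$. Every counted set satisfies $2^j\le\sum_{t\in I}\min\{2^j,y_t^2/2^j\}$. Splitting at $2^j=y$ into two geometric series gives $\sum_j\min\{2^j,y^2/2^j\}\le4y$. Summing over $t$ completes the proof. ∎

## C Appendix: Proof of Theorem 3

**Upper bound.** For a small absolute constant $c\le1/24$, set
$$
\eta=\frac\epsilon\beta,\qquad T=\Big\lceil\frac{4\beta\Delta}{\epsilon^2}\Big\rceil,\qquad k=\Big\lceil\frac1c\Big(1+\frac{\beta_1\sqrt M+\beta_2\Lambda}\beta\Big)\Big\rceil .
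$$
Let $z_{t+1}=z_t-\eta\hat\nabla_t/|\hat\nabla_t|$, staying in place if $\hat\nabla_t=0$. If $k>m$, use exact gradients. Otherwise use Theorem 1 with
$$
\delta_1=\min\{2\sigma_1,\ ck\epsilon/\sqrt M\},\qquad\delta_2=\min\{2\sigma_2,\ ck\epsilon/\Lambda\}.
$$
These are valid drifts, because the second entry of each minimum is at least $\beta_q\eta$.

The first term of $R$ is $\min\{2\sigma_1\delta_1/k,\ m\delta_1^2/k^2\}\le2c\epsilon^2$. Since $ck\ge1$, we have $H_2\le\min\{m,\max\{1,2\Lambda\sigma_2/\epsilon\}\}$, so $\log(2H_2)\le3\Lambda$. The second term of $R$ is then at most $9c^2\epsilon^2$. For small enough $c$, we get $\bar\nu\le\epsilon/8$.

By smoothness,
$$
L(z_{t+1})\le L(z_t)-\eta|\nabla L(z_t)|+2\eta|\hat\nabla_t-\nabla L(z_t)|+\beta\eta^2/2 .
$$
Summing, a uniformly chosen iterate satisfies $\mathbb E|\nabla L(\hat z)|\le\Delta/(\eta T)+2\bar\nu+\beta\eta/2\le\epsilon$. The steps cost at most $kT$ passes. For the warm-up, $kH_1\lesssim k+M$ and $kH_2\lesssim k+\min\{m,\sigma_2\Lambda/\epsilon\}$. This proves the first item.

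**Lower bound: ingredients.** We use the chain of Carmon et al. [3], with the smooth gating of Arjevani et al. [1] and the random directions and soft projection used in both papers. The new ingredients are to hide each link in a regular graph and to run chains at many scales together.

Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$, and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\sqrt{\mathrm e}\int_{-\infty}^x\mathrm e^{-t^2/2}dt$. With $x_0=1$, define on $\mathbb R^n$
$$
F=\sum_{i=1}^nF_i,\qquad F_i(x)=\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i).
$$
We use the following facts from [3], collected in [1, Lemma 2]:

- $F(0)-\inf F\le12n$, $|\partial_iF|\le23$, and $\nabla F$ is 152-Lipschitz.
- If $|x_n|<1$, some $i$ satisfies $|x_i|<1$ and $|\partial_iF(x)|\ge1$.

**One chain at scale $j$.** Assume $4^j\le m':=\lfloor(m-1)/2\rfloor$, and identify the images with $\mathbb Z_m$. The differences $1,\dots,m'$ define edge-disjoint 2-regular graphs. Grouping them $\lfloor m'/4^j\rfloor$ at a time gives $4^j$ edge-disjoint regular graphs, each containing a fraction $\pi\ge4^{-j-1}$ of all pairs.

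For each link $i\le n$, independently choose one of these graphs uniformly, and let $\zeta_{i,e}$ be its indicator divided by $\pi$. The array $\zeta_i-1$ has zero row sums and mean square at most $4^{j+1}$. Also choose independent uniform unit vectors $u_i\in\mathbb R^d$. For $y\in(\mathbb R^d)^n$, put
$$
x_i=u_i\cdot\rho(y_i),\qquad\rho(v)=v\big/\sqrt{1+|v|^2/400^2}.
$$
Fix a smooth $\gamma:\mathbb R\to[0,1]$ that is 0 on $[-\frac14,\frac14]$ and 1 outside $(-\frac12,\frac12)$. Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
$$
f_e(y)=F(x)+\frac{|y|^2}{16}+\sum_i(\zeta_{i,e}-1)\psi_i(x),\qquad\psi_i(x)=F_i(x)\,\chi\Big(\sum_{l\ge i}\gamma(x_l)^2\Big).
$$
The mean over pairs is $\bar f=F(x)+|y|^2/16$, so $\bar f(0)-\inf\bar f\le12n$. The array $(\nabla f_e)$ has $\|\cdot\|_1=0$.

The function $\omega=\sum_{l\ge i}\gamma(x_l)^2$ has $|\nabla\omega|\lesssim\sqrt\omega$ and a bounded diagonal Hessian. Hence the gradient and Hessian of $\psi_i$ are bounded by absolute constants. They vanish unless $|x_{i-1}|>\frac12$ and $|x_l|<\frac12$ for all $l\ge i$, which holds for at most one $i$ at any point. The map $y\mapsto x$ acts blockwise and has bounded first and second derivatives. So there is an absolute constant $C$ such that $\nabla\bar f$ is $C$-Lipschitz, and the array $(\nabla f_e)$ is bounded by $C2^j$ and $C2^j$-Lipschitz in $\|\cdot\|_2$.

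We also have
$$
|x_n|<1\quad\Longrightarrow\quad|\nabla\bar f(y)|\ge\tfrac12.\tag{6}
$$
To see this, take $i$ from the second fact and write $\nabla_{y_i}\bar f=\partial_iF\,\rho'(y_i)u_i+y_i/8$. If $|y_i|\ge192$, its norm is at least $24-23$. Otherwise $\rho'(y_i)\succeq0.7\,\mathrm{Id}$ and $|u_i\cdot y_i|\le1.2$, so its component along $u_i$ has size at least $0.7-0.15$.

**All scales together.** Let $B$ be the largest power of two with $3072\,CB\epsilon^2\le\beta\Delta$. Let $J$ be the largest integer with
$$
2^J\le B,\qquad4^J\le m',\qquad16C2^J\epsilon\le\sigma_2 .
$$
For large $\Gamma$ we have $J\gtrsim\log\Gamma$. For $j=1,\dots,J$, take an independent chain $f^{(j)}$ at scale $j$ with $B/2^j$ links, acting on its own variables $z^{(j)}$. Set $z_0=0$ and
$$
\ell_e(z)=\sum_{j=1}^Jg\,r_j\,f_e^{(j)}(z^{(j)}/r_j),\qquad g=\frac{16\epsilon}{\sqrt J},\qquad r_j=\frac{Cg2^j}\beta .
$$
The chains use disjoint variables, so both Lipschitz constants are at most $\beta$. Also $\|G(z)\|_2\le Cg2^J\sqrt J\le\sigma_2$, and the initial gap is at most $12JBCg^2/\beta\le\Delta$. Every realization is thus admissible.

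We show that $Q=JB/32$ passes do not suffice. By averaging over its seed, we may take the algorithm to be deterministic. We treat its output as one more submitted point.

**A simulated oracle.** All links start closed. When a point is first submitted, define its *frontier* in each chain to be the first closed link, or $n+1$ if there is none. For a pair $e$ at a point with frontier $r$, the simulated oracle replaces $f_e$ by
$$
\frac{|y|^2}{16}+\sum_{i<r}F_i(x)\Big[1+(\zeta_{i,e}-1)\,\chi\Big(\sum_{i\le l<r}\gamma(x_l)^2\Big)\Big]+\zeta_{r,e}F_r(x).
$$
The last term is omitted if $r=n+1$. If $\zeta_{r,e}\ne0$, link $r$ becomes open.

This function agrees with $f_e$ near $y$ whenever $|x_l|<\frac14$ for all $l\ge r$. Let $\mathcal G$ be the event that this condition holds in every chain at every submitted point of the simulation. The simulation does not use $u_l$ before link $l$ opens. By Chebyshev's inequality, a given point and link violate the condition with probability at most $16\cdot400^2/d$. For large $d$, a union bound gives $\Pr[\mathcal G]\ge3/4$. On $\mathcal G$, the real and simulated executions coincide.

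**Counting open links.** We work in the simulation. Give each link of chain $j$ weight $2^j$, so that every chain has total weight $B$. Let $n_z$ be the number of passes at $z$. Call a link of chain $j$ *costly* if $\sum n_z^2>4^{j-1}$, where the sum is over the points having that link as their frontier. By Lemma 2 with $\tau=\frac12$, the costly links have total weight at most $8Q=JB/4$.

A given link $l$ opens without being costly with probability at most $1/4$. Indeed, until it opens, the execution agrees with the simulation in which $\zeta_l$ is replaced by zero. That simulation is independent of the graph chosen for $l$. Its first $4^{j-1}$ pair evaluations at points with frontier $l$ meet at most a quarter of the $4^j$ candidate graphs. If $l$ opens without being costly, one of these pairs lies in the chosen graph.

The expected weight of open links is therefore at most $JB/2$. So the fraction $\kappa$ of chains whose last link stays closed satisfies $\mathbb E\kappa\ge1/2$. On $\mathcal G$, (6) gives $|\nabla L(\hat z)|\ge\frac g2\sqrt{\kappa J}\ge8\epsilon\kappa$. In the real execution, it follows that
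$$
\mathbb E|\nabla L(\hat z)|\ge8\epsilon\big(\tfrac12-\tfrac14\big)=2\epsilon .
$$
Hence the algorithm fails on some fixed instance. Since $Q\gtrsim\beta\Delta\epsilon^{-2}\log\Gamma$, the second item follows. ∎
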